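# Learning with Incentive Constraints: Sample Complexity of Equilibrium Selection and Commitment in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who steers self-interested agents needs a policy that performs well and that the agents are willing to follow. Two standard versions of this task are to select the best stationary equilibrium of a Markov game, and to find the best stationary policy for a Stackelberg leader to commit to. We determine how many samples these tasks require when the transition kernel is unknown. With state space $S$, joint action space $A$, discount factor $\gamma$ and a generative model, the minimax sample complexity of both is

$$\Theta\Big(\frac{|S||A|}{(1-\gamma)^3\epsilon^2}\Big(|S|+\log\frac1\delta\Big)\Big)$$

under mild conditions on the parameters, with no logarithmic gap. Both tasks are therefore harder than solving an MDP by a factor of about $|S|$, even with two players and known rewards. The same rate holds for online learning up to logarithms. If the leader is restricted to a finite class $\Pi$, the extra factor becomes $\min\{|S|,\log|\Pi|\}$. The upper bounds adapt optimistic planning from constrained MDPs. The lower bound hides a planted Ising model in one row of the kernel.

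## 1 Introduction

Markov games describe dynamic systems shared by agents with different interests. The operator of such a system is rarely content with an arbitrary stable outcome. A utility wants the tariff that works best after its customers have adapted to it. The designer of a channel access protocol wants the largest throughput among the protocols that no user would abandon. Each problem is an optimization over policies, subject to the constraint that agents gain nothing by deviating.

We ask how many observed transitions are needed to solve such problems over stationary policies. For MDPs and zero-sum games the answer is linear in $|S|$, far below the $|S|^2|A|$ entries of the kernel. For constrained MDPs (CMDPs), HasanzadeZonuzy, Bura, Kalathil and Shakkottai [1] obtained a bound quadratic in $|S|$. They plan over a confidence ball of models, which keeps the true optimum feasible, and they control all policies at once by a variance-sensitive bound. The extra factor $|S|$ was later removed for CMDPs with one constraint [4]. We carry their approach over to incentive constraints, and prove that here no algorithm can remove that factor.

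**Main Contributions:** Write $H=1/(1-\gamma)$.

(i) With a generative model, $O(|S||A|H^3\epsilon^{-2}(|S|+\log(|S||A|/\delta)))$ samples suffice for equilibrium selection and for commitment, for every $\epsilon\le H$ (Theorems 1 and 2). An online algorithm attains the same rate up to logarithms (Theorem 3).

(ii) Our main result is a lower bound that matches up to an absolute constant when $|A|\le e^{|S|}$ and $H\ge\log_2|S|$ (Theorem 4). It allows adaptive sampling. It holds on a family of games in which one equilibrium can be written down without any samples.

(iii) We identify the source of the cost. When the leader chooses among $M$ commitments, the extra factor is $\min\{|S|,\log M\}$, up to an additive logarithm (Theorems 2 and 4).

The results are statistical. Selecting the best equilibrium is NP-hard even in a known one-shot game [12], and our planning steps are not claimed to be efficient.

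**Related Work:** Sample complexity linear in $|S|$ is known for MDPs [2, 3], CMDPs with one constraint [4], discounted zero-sum games [5], and coarse correlated equilibria of finite-horizon games [6]. Subramanian, Sinha and Mahajan [7] state a linear bound for every equilibrium of an empirical general-sum game. Section 3 explains why that statement cannot hold in this generality.

The closest work on commitment is by Bai, Jin, Wang and Xiong [8], whose success criterion we adopt. They settle one-shot games. They also treat games in which the leader moves once and the follower then faces an episodic MDP, with a leading term of $\tilde O(H^5|S|^2|A|/\epsilon^2)$ episodes. Zhong et al. [9] study myopic followers, and [10, 11] study planning in a known game. To our knowledge, the optimal dependence on $|S|$ was open both for commitment against a far-sighted follower and for equilibrium selection.

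A quadratic lower bound is known for reward-free exploration [13], where the output must serve every reward function. Our learner knows the rewards and outputs a single policy. In the other direction, uniform model approximation as in [1, 14, 15] is the established route to quadratic upper bounds. Our generative version avoids its logarithmic factors, and our online algorithm is a variant of reward-free exploration.

Several tools are borrowed. Hellinger distance is used for variance-sensitive bounds in [16], and scalarization of vector returns in [24]. Our hard games use a self-loop as in [2] and a tree as in [17]. The second-moment calculation follows the method for sparse planted models [18], in a model with labelled edges [19].

## 2 Notation and Problem Formulation

**Notation and Setup:** A game has $N$ players, a state set $S$, joint actions $A=A_1\times\dots\times A_N$, a kernel $P$, a discount factor $\gamma\in(0,1)$ and an initial state $s_0$. Player $i$ has reward $r_i$. The planner has reward $r_0$, for example the average of the players' rewards. We write $x=(s,a)$ for a state and a joint action, $P_x$ for the corresponding row of the kernel, and $P_xv=\sum_{s'}P_x(s')v(s')$.

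**Assumption 1.** $S$ and $A$ are finite. The rewards are known and lie in $[0,1]$, and $P$ is unknown. Also, $0<\epsilon\le H$ and $0<\delta<1$.

All policies are stationary and may be randomized. For a profile $\pi=(\pi_1,\dots,\pi_N)$ and a kernel $Q$, define the value and the gain from deviating by

$$V^{\pi}_{i,Q}(s)=\mathbb E^{\pi}_{Q,s}\sum_{t\ge0}\gamma^tr_i(x_t),\qquad G^{\pi}_{i,Q}(s)=\max_{\pi_i'}V^{\pi_i',\pi_{-i}}_{i,Q}(s)-V^{\pi}_{i,Q}(s).$$

We omit $Q$ when $Q=P$. The Hellinger distance is given by $h^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. It is a metric, and $h^2(p,q)\le\min\{2,\mathrm{KL}(p\|q)\}$.

**Selection Problem:** The planner seeks the best Markov perfect equilibrium:

$$V^*=\max_\pi V_0^\pi(s_0)\quad\text{s.t.}\quad G_i^\pi(s)=0\quad\text{for all } i\in\{1,\dots,N\},\ s\in S.$$

Such equilibria exist in every finite discounted game [22].

**Commitment Problem:** Here $N=2$. The leader (player 1) announces a policy $\mu$ from a given class $\Pi$. A policy $\nu$ of the follower is an *$\alpha$-reply* if $G_2^{\mu,\nu}(s_0)\le\alpha$. Let $\phi^-_\alpha(\mu)$ and $\phi^+_\alpha(\mu)$ be the minimum and the maximum of $V_1^{\mu,\nu}(s_0)$ over all $\alpha$-replies. We write $\phi^\pm_{\alpha,Q}$ for the same quantities under a kernel $Q$. The leader commits to a whole policy. This differs from feedback Stackelberg equilibrium, where the leader optimizes one stage game at a time.

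**Definition 1.** A profile $\pi$ is an *$\epsilon$-solution of selection* if $V_0^\pi(s_0)\ge V^*-\epsilon$ and $G_i^\pi(s)\le\epsilon$ for all players $i$ and states $s$. It is a *weak* $\epsilon$-solution if the second condition is required only at $s_0$. A policy $\hat\mu\in\Pi$ is a pessimistic, respectively optimistic, *$\epsilon$-solution of commitment* if

$$\phi^-_{\epsilon/2}(\hat\mu)\ge\sup_{\mu\in\Pi}\phi^-_{\epsilon}(\mu)-\epsilon,\qquad\text{respectively}\qquad \phi^+_{\epsilon}(\hat\mu)\ge\sup_{\mu\in\Pi}\phi^+_{0}(\mu)-\epsilon .$$

The *sample complexity* of a task is the least $T$ such that some algorithm observes at most $T$ transitions and, in every game of the given size, returns an $\epsilon$-solution with probability at least $1-\delta$.

Some slack in the incentive constraints is needed, because samples cannot resolve exact ties [8].

## 3 Sample Complexity Result of Generative Model Based Learning

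A generative model returns a sample from $P_x$ for any requested pair $x$. We draw $n$ samples from every pair, form the empirical kernel $\widehat P$, and define

$$\mathcal M=\Big\{Q:\ h^2(Q_x,\widehat P_x)\le\frac2n\Big(|S|+\log\frac{|S||A|}{\delta}\Big)\text{ for all }x\Big\}.$$

An equilibrium that rests on a tie can vanish under an arbitrarily small change of the kernel. So the best equilibrium of the empirical game may be far worse than $V^*$. This is the counterpart of the infeasibility problem in [1], and the same remedy applies. We optimize over the model together with the policy:

$$\max_{\pi,\ Q\in\mathcal M}V^\pi_{0,Q}(s_0)\quad\text{s.t.}\quad G^\pi_{i,Q}(s)=0\quad\text{for all } i,s. \tag{1}$$

The feasible set is nonempty and compact, so the maximum is attained.

> **Algorithm 1: Generative Planning**
> 1. Input: $\epsilon$, $\delta$ and $n$.
> 2. Draw $n$ samples from every pair. Form $\widehat P$ and $\mathcal M$.
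> 3. For selection, output the profile in a solution of (1).
> 4. For commitment, output $\hat\mu\in\Pi$ that maximizes $\phi^-_{3\epsilon/4,\widehat P}$ (pessimistic case) or $\phi^+_{3\epsilon/4,\widehat P}$ (optimistic case) to within $\epsilon/8$.

### 3.1 PAC Analysis of Generative Planning

**Theorem 1.** *Algorithm 1 returns an $\epsilon$-solution of selection with probability at least $1-\delta$ if*

$$n\ge\frac{256H^3}{\epsilon^2}\Big(|S|+\log\frac{|S||A|}\delta\Big).$$

**Theorem 2.** *For any class $\Pi$, finite or not, Algorithm 1 returns an $\epsilon$-solution of commitment, of either kind, with probability at least $1-\delta$ if*

$$n\ge\frac{1024H^3}{\epsilon^2}\Big(\min\Big\{|S|,\ \log\frac{258|\Pi|H}{\epsilon}\Big\}+\log\frac{|S||A|}\delta\Big).$$

The term $|S|$ appears because an equilibrium can depend on the sample in an arbitrary way. Suppose player 1 chooses between an absorbing state with reward $1/2$ and a uniform lottery over $d$ other absorbing states. In each of these, player 2, whose own reward is zero, decides whether player 1 receives $0$ or $1$. Let player 2 pay exactly at the states seen in the sample, and let player 1 take the lottery. This is an exact equilibrium of the empirical game. If $n\le d/4$, player 1 gains at least $\gamma H/4$ by deviating in the true game. Hence $n=O(\log|S|)$ cannot guarantee that every empirical equilibrium is accurate, as is stated in [7, Theorems 2 and 3, Remark 5].

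Three lemmas support the theorems. Full proofs of all statements are in the Technical Appendix.

**Lemma 1.** $\mathbb P(P\in\mathcal M)\ge1-\delta$.

***Proof Sketch:*** Apply a tail bound for the empirical relative entropy to each row. $\square$

For a reward $r\in[0,1]$, let $(\mathcal T^\pi_Qv)(s)=\mathbb E_{a\sim\pi(s)}[r(s,a)+\gamma Q_{s,a}v]$, and let $V_Q^\pi$ be its fixed point. Fix $\zeta\in(0,H]$ and put $\theta=\zeta/(2H^2)$. We call a kernel $R$ *$\zeta$-close to $Q$ along* $v\in[0,H]^S$ if, for every pair $x$, the centered function $g=v-Q_xv$ satisfies

$$|R_xg|\le\theta R_x(g^2)+\theta H.$$

**Lemma 2.** *Let $R$ be $\zeta$-close to $Q$ along $v$. If $\mathcal T_Q^\pi v\le v$, then $V_R^\pi\le v+\zeta$. If $\mathcal T_Q^\pi v\ge v$, then $V_R^\pi\ge v-\zeta$.*

***Proof Sketch:*** The function $v-\theta v^2$ nearly satisfies the Bellman inequality under $R$. Its curvature absorbs the second-moment term. $\square$

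**Lemma 3.** *(a) If $h^2(Q_x,R_x)\le\zeta^2/(8H^3)$ for all $x$, then $R$ is $\zeta$-close to $Q$ along every $v$. Consequently $\|V^\pi_Q-V^\pi_R\|_\infty\le\zeta$ for all policies and rewards.*

*(b) For fixed $v$, $\widehat P$ is $\zeta$-close to $P$ along $v$ with probability at least $1-2|S||A|\exp(-n\zeta^2/(4H^3))$.*

***Proof Sketch:*** Part (a) follows from Cauchy–Schwarz, and part (b) from an exponential moment bound. $\square$

***Proof Sketch of Theorems 1 and 2:*** The true optimum is feasible in (1), and Lemma 3(a) transfers the objective and all constraints to the true game. For commitment, only the planar set of payoff pairs available against each $\mu$ matters. This set is convex, and its support function is an optimal MDP value. Lemma 3(b) and a union bound over $\Pi$ then control it. $\square$

## 4 Sample Complexity Result of Online Learning

Without a generative model, the learner chooses a profile and observes an episode that starts at $s_0$. The episode has $\ell$ transitions, where $\ell$ is independent of the trajectory and $\mathbb P(\ell>t)=\gamma^t$. Unreachable states cannot be learned, so for selection we ask for weak solutions.

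Let $n(x)$ be the number of visits to $x$ so far, and let $\beta(n)=2(|S|+\log(8|S||A|n^2/\delta))$. In this section, $\mathcal M$ consists of all $Q$ with $h^2(Q_x,\widehat P_x)\le\beta(n(x))/n(x)$ at every visited pair. Unvisited rows of $\widehat P$ are arbitrary.

> **Algorithm 2: Online Planning**
> 1. Input: $\epsilon$ and $\delta$.
> 2. Look for $Q,Q'\in\mathcal M$, a profile $\pi$ and $i\in\{0,\dots,N\}$ with $|V^\pi_{i,Q}(s_0)-V^\pi_{i,Q'}(s_0)|>\epsilon/8$.
> 3. If they exist, run $\pi$ for one episode, update $\widehat P$ and $\mathcal M$, and return to step 2.
> 4. Otherwise, produce the output as in Algorithm 1.

### 4.1 PAC Analysis of Online Planning

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 2 stops after $\tilde O(|S|^2|A|H^3/\epsilon^2)$ transitions and returns a weak $\epsilon$-solution of selection, or an $\epsilon$-solution of commitment of either kind. Here $\tilde O$ hides powers of $\log(|S||A|H/(\epsilon\delta))$.*

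The proof rests on the fact that a policy on which two models disagree must visit poorly known pairs.

**Lemma 4.** *Let $\zeta\in(0,H]$ and $h^2(P_x,Q_x)\le c(x)\le2$ for all $x$. If $|V^\pi_{i,Q}(s_0)-V_i^\pi(s_0)|>\zeta$, then an episode of $\pi$ in the true game satisfies*

$$\mathbb E\min\Big\{1,\sum_{t<\ell}c(x_t)\Big\}\ge\frac{\zeta^2}{28H^2}.$$

***Proof Sketch:*** Repeat the argument for Lemma 2, and stop once the sum reaches $1$. $\square$

***Proof Sketch of Theorem 3:*** Every episode contributes the amount in Lemma 4 in expectation. A counting argument bounds the total by $\tilde O(|S|^2|A|)$. $\square$

## 5 Sample Complexity Lower Bound

We now build the hard games. In them, the leader profits only by finding payments that make some risky action attractive to the follower. A simple gadget would make this possible exactly when some row of the kernel is far from uniform. But that distance can be estimated to constant accuracy from $O(|S|/\log|S|)$ samples [20], so a logarithm would be lost. Our gadget instead makes the leader solve an Ising optimization problem whose couplings are stored in the row.

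Fix an integer $1\le k\le|S|/264$. Fix a bipartite multigraph with $k$ vertices on each side and $d=64k$ edges, to be supplied by Lemma 7. Put

$$L=\lfloor\log_2|S|\rfloor-2,\qquad Z=\frac{\gamma^L}{1-\gamma^2},\qquad \kappa=\frac{32\epsilon}{Z},\qquad \eta=\frac{16\kappa}{\gamma^2}.$$

The game has four kinds of states. Unspecified rewards are zero, and surplus actions duplicate the listed ones.

1. **Tree.** From $s_0$, the follower descends a complete binary tree of depth $L$ by deterministic moves. The leaves are called *hubs*, and one of them is the *outside hub*. An *arm* is a pair $x=(s,a)$ of any other hub and a joint action.

2. **Hubs.** Each arm carries an unknown pattern $\sigma^x\in\{-1,0,1\}^d$. At the outside hub, every action has pattern $0$. Under pattern $\sigma$, the state stays put with probability $\gamma$. Otherwise it moves to an edge state $(e,\tau)$, where $\tau=\pm1$, drawn from
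$$D_\sigma(e,\tau)=\frac{1+\eta\tau\sigma_e}{2d}.$$
The follower earns $3\kappa/4$ per step at the outside hub. The leader earns $1$ per step at every other hub.

3. **Edge states.** At $(e,\tau)$ with $e=uu'$, the follower picks a sign $\omega$. The next state is $(u,\omega)$ or $(u',\tau\omega)$, with equal probability.

4. **Vertex states.** Each state $(u,\omega)$ is absorbing. At every step the leader chooses whether to *pay*, which gives the follower reward $1/4$.

This uses $2^{L+1}-1+132k\le|S|$ states, and we pad with unreachable absorbing ones. The planner's reward is $r_0=(r_1+r_2)/2$. Whatever the patterns are, it is an equilibrium for the leader never to pay and for the follower to head for the outside hub.

### 5.1 Analysis of the Hard Games

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $N=2$, $|S|\ge264$, $|A_1|,|A_2|\ge2$, $H\ge\log_2|S|$, $\epsilon\le2^{-14}H$ and $\delta\le1/8$.*

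*(a) With a generative model, weak selection has sample complexity at least*

$$c\,\frac{|S||A|H^3}{\epsilon^2}\Big(|S|+\log\frac1\delta\Big).$$

*The same holds for commitment of either kind when $\Pi$ contains all stationary policies.*

*(b) For every $M\ge4|A_1|^2$ there is a class with $|\Pi|\le M$ for which commitment obeys the same bound, with $\min\{|S|,\log M\}$ in place of $|S|$ inside the parentheses.*

A generative model can simulate episodes, so the theorem also covers online learning.

**Corollary 1.** *Under the conditions of Theorem 4, and if $|A|\le e^{|S|}$, selection and unrestricted commitment with a generative model both have sample complexity $\Theta(|S||A|H^3\epsilon^{-2}(|S|+\log(1/\delta)))$.*

**Corollary 2.** *The bound in Theorem 4(a) also holds in each of the following cases.*

*(i) The learner only has to distinguish games with $V^*\ge Z/2$ from games in which every profile with $\max_iG_i^\pi(s_0)\le\epsilon$ has $V_0^\pi(s_0)\le Z/4$.*

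*(ii) The leader affects rewards but not transitions, as in incentive design. Here $|A_2|$ replaces $|A|$.*

*(iii) The task is selection with more than two players.*

For a leader policy, let $p(u,\omega)$ be the probability of paying at $(u,\omega)$. Its *tilt* is the vector with entries $y_u=p(u,1)-p(u,-1)\in[-1,1]$. Define

$$\psi_{uu'}(y)=\frac{|y_u+y_{u'}|-|y_u-y_{u'}|}{2},\qquad \mathcal E_\sigma(y)=\frac1d\sum_e\sigma_e\psi_e(y).$$

We have $|\psi_e|\le1$, and $\psi_{uu'}(z)=z_uz_{u'}$ for sign vectors $z$. A pattern is *planted* if $\sigma_{uu'}=z_uz_{u'}$ on all edges for some $z\in\{\pm1\}^{2k}$. It is *frustrated* if $\mathcal E_\sigma(y)\le1/4$ for all $y\in[-1,1]^{2k}$.

**Lemma 5.** *Suppose that arm $x$ is planted and all other arms are frustrated. In every $\epsilon$-solution of any task in Theorem 4, the leader's tilt satisfies $\mathcal E_{\sigma^x}(y)>1/2$.*

***Proof Sketch:*** The follower's advantage from an arm over the outside hub is $Z\kappa(\mathcal E_\sigma(y)-3/4)$. The leader earns only when the follower takes an arm. $\square$

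**Lemma 6.** *A uniformly random $\sigma\in\{\pm1\}^d$ is frustrated with probability at least $1-e^{-k/2}$.*

***Proof Sketch:*** Randomized rounding reduces the claim to sign vectors, and a union bound handles those. $\square$

**Lemma 7.** *The graph can be chosen so that the following holds for all $n\le kH/(8\eta^2)$. Consider $n$ samples from an arm whose pattern is either uniform on $\{\pm1\}^d$, or planted with a uniform $z$. The two laws of the samples are within $1/10$ in total variation.*

***Proof Sketch:*** The $\chi^2$-divergence expands as a sum over subgraphs in which every degree is even. In a sparse random graph this sum is small. $\square$

***Proof Sketch of Theorem 4:*** By Lemma 5, a solution lets us verify cheaply that an arm is planted. By Lemma 7, that is impossible before the arm has been sampled $\Omega(kH/\eta^2)$ times. There are $\Omega(|S||A|)$ arms, and $\eta=O(\epsilon/H)$. $\square$

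## 6 Conclusion

Selecting the best stationary equilibrium, or the best stationary commitment, takes as many samples as learning a model that is accurate for every policy. Optimistic planning over a confidence ball, as developed for CMDPs in [1], is therefore minimax optimal for selection. Savings are possible when the leader has few commitments to choose from. We have not determined the exact logarithmic factors online, or the rate when $H<\log_2|S|$.

## 7 Broader Impact

An incentive scheme tuned on an estimated model can exploit the sampling noise of that model, even when the data would suffice for ordinary planning. Theorem 2 shows that fixing a short list of candidate schemes in advance controls this risk. Our guarantees assume that the agents' rewards are known and that they reply nearly optimally. Both assumptions should be checked in any application.

## 8 Technical Appendix

### 8.1 Detailed Proofs for the Generative Model

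***Proof of Lemma 1:*** Let $\hat p$ be the empirical distribution of $n$ independent samples from a distribution $p$ on $S$. Agrawal [21] proves that

$$\mathbb E\exp(\lambda\,\mathrm{KL}(\hat p\|p))\le(1-\lambda/n)^{-(|S|-1)}\qquad\text{for }0\le\lambda<n.$$

Take $\lambda=n/2$, and use $h^2\le\mathrm{KL}$ and Markov's inequality. For every $\delta'\in(0,1)$,

$$\mathbb P\Big(h^2(\hat p,p)>\frac2n\Big(|S|+\log\frac1{\delta'}\Big)\Big)\le\delta'. \tag{2}$$

A union bound with $\delta'=\delta/(|S||A|)$ finishes the proof. $\square$

***Proof of Lemma 2:*** Let $\varphi(w)=w-\theta w^2$. Since $\theta\le1/(2H)$, the function $\varphi$ is concave on $[0,H]$, with $0\le\varphi'\le1$ and $0\le\varphi(w)\le w$. For a pair $x$, put

$$w=Q_xv,\qquad g=v-w,\qquad b(x)=\max\{0,\ |R_xg|-\theta R_x(g^2)\}.$$

The identity $\varphi(v)=\varphi(w)+\varphi'(w)g-\theta g^2$ gives $R_x\varphi(v)\le\varphi(w)+b(x)$. By convexity, $(r+\gamma w)^2\le r^2/(1-\gamma)+\gamma w^2$. Hence

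$$r+\gamma\varphi(w)-\varphi(r+\gamma w)=\theta\big[(r+\gamma w)^2-\gamma w^2\big]\le\theta H.$$

Suppose that $\mathcal T^\pi_Qv\le v$. Combine the last two bounds and average over $a\sim\pi(s)$. Jensen's inequality and the monotonicity of $\varphi$ give, for every $s$ and with $x=(s,a)$,

$$\mathbb E_{a\sim\pi(s)}\big[r(x)+\gamma R_x\varphi(v)-b(x)\big]\le\varphi(v(s))+\theta H. \tag{3}$$

Closeness has not been used so far. It says that $b\le\theta H$, so $\mathcal T_R^\pi\varphi(v)\le\varphi(v)+2\theta H$. Iterating this inequality yields $V_R^\pi\le\varphi(v)+2\theta H^2\le v+\zeta$.

For the second claim, apply the first to the reward $1-r$ and the function $H-v$. This replaces $g$ by $-g$, which preserves closeness. $\square$

***Proof of Lemma 3:*** (a) Write $h_x=h(Q_x,R_x)$. Coordinatewise,

$$|R_x-Q_x|\le2\sqrt{R_x}\,\big|\sqrt{R_x}-\sqrt{Q_x}\big|+\big(\sqrt{R_x}-\sqrt{Q_x}\big)^2.$$

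We have $Q_xg=0$ and $|g|\le H\le1/\theta$. By Cauchy–Schwarz,

$$|R_xg|\le2h_x\sqrt{R_x(g^2)}+Hh_x^2\le\theta R_x(g^2)+\frac{2h_x^2}{\theta}. \tag{4}$$

The hypothesis gives $2h_x^2/\theta\le\theta H$, which proves closeness. Lemma 2 with $v=V_Q^\pi$ gives the bound on values.

(b) Fix $x$ and a sign. Let $s_1,\dots,s_n$ be the samples from $P_x$, and let $X_j=\pm\theta g(s_j)$. These variables are independent, centered and bounded by $1/2$ in absolute value. Since $e^{X-X^2}\le1+X$ in this range, $\mathbb E\exp\sum_j(X_j-X_j^2)\le1$. Therefore

$$\mathbb P\big(\pm\widehat P_xg>\theta\widehat P_x(g^2)+\theta H\big)\le e^{-n\theta^2H}=e^{-n\zeta^2/(4H^3)}.$$

Take a union bound over pairs and signs. $\square$

***Proof of Theorem 1:*** By Lemma 1 we may assume that $P\in\mathcal M$. Let $(\pi,Q)$ solve (1). An optimal true equilibrium, paired with $P$, is feasible in (1). So $V^\pi_{0,Q}(s_0)\ge V^*$.

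The triangle inequality and the choice of $n$ give $h^2(Q_x,P_x)\le\epsilon^2/(32H^3)$ for all $x$. By Lemma 3(a), all values under $Q$ and $P$ agree to within $\epsilon/2$, including the values of all deviations. Hence $V_0^\pi(s_0)\ge V^*-\epsilon/2$ and $G_i^\pi\le G^\pi_{i,Q}+\epsilon=\epsilon$. $\square$

***Proof of Theorem 2:*** Let $\xi=\epsilon/8$, and define the payoff set

$$\mathcal V_Q(\mu)=\big\{\big(V^{\mu,\nu}_{1,Q}(s_0),V^{\mu,\nu}_{2,Q}(s_0)\big):\nu\text{ stationary}\big\}\subseteq[0,H]^2.$$

The occupation measures of the stationary policies in a finite discounted MDP form a polytope [23]. So $\mathcal V_Q(\mu)$ is convex and compact. We claim that, with probability at least $1-\delta$,

$$\mathcal V_P(\mu)\text{ and }\mathcal V_{\widehat P}(\mu)\text{ are within }\ell_\infty\text{-Hausdorff distance }\xi\text{ for all }\mu\in\Pi. \tag{5}$$

If the minimum in the theorem equals $|S|$, Lemma 1 gives $h^2(\widehat P_x,P_x)\le\xi^2/(8H^3)$. Then (5) follows from Lemma 3(a).

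Otherwise $\Pi$ is finite. Put $\zeta=\xi/2$. Choose at most $129H/\epsilon$ points on the unit $\ell_1$-circle so that every point of the circle is within $\ell_1$-distance $\zeta/(2H)$ of one of them. Fix such a point $w$ and a policy $\mu\in\Pi$. After adding a constant, the reward $w_1r_1+w_2r_2$ lies in $[0,1]$. Let $v$ be its optimal value function under $P$ when the follower maximizes it against $\mu$.

The function $v$ does not depend on the sample. It satisfies $\mathcal T_P^{\mu,\nu}v\le v$ for all $\nu$, with equality for some $\nu$. By Lemma 3(b) and a union bound, with probability at least $1-\delta$ the kernel $\widehat P$ is $\zeta$-close to $P$ along all these functions. Lemma 2 then shows that the support functions of $\mathcal V_P(\mu)$ and $\mathcal V_{\widehat P}(\mu)$ differ by at most $\zeta$ at every chosen $w$. Both are $H$-Lipschitz in the $\ell_1$ norm, so they differ by at most $2\zeta=\xi$ on the whole circle. For convex compact sets, this is equivalent to (5).

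Now assume (5), and let $(Q,R)$ be $(P,\widehat P)$ in either order. The follower's best payoffs under $Q$ and $R$ differ by at most $\xi$. So the payoff pair of any $\alpha$-reply under $Q$ is within $\xi$ of the pair of an $(\alpha+2\xi)$-reply under $R$. Thus

$$\phi^-_{\alpha,Q}\ge\phi^-_{\alpha+2\xi,R}-\xi,\qquad \phi^+_{\alpha+2\xi,R}\ge\phi^+_{\alpha,Q}-\xi.$$

For every $\mu\in\Pi$, the pessimistic and the optimistic output respectively satisfy

$$\phi^-_{\epsilon/2}(\hat\mu)\ge\phi^-_{3\epsilon/4,\widehat P}(\hat\mu)-\xi\ge\phi^-_{3\epsilon/4,\widehat P}(\mu)-2\xi\ge\phi^-_\epsilon(\mu)-3\xi,$$

$$\phi^+_{\epsilon}(\hat\mu)\ge\phi^+_{3\epsilon/4,\widehat P}(\hat\mu)-\xi\ge\phi^+_{3\epsilon/4,\widehat P}(\mu)-2\xi\ge\phi^+_0(\mu)-3\xi.\qquad\square$$

### 8.2 Detailed Proofs for Online Learning

***Proof of Lemma 4:*** Let $Y=\min\{1,\sum_{t<\ell}c(x_t)\}$. Extend the trajectory forever, and let $\rho\le\infty$ be the first time $t$ with $\sum_{t'<t}c(x_{t'})\ge1$. The event $\{t<\rho\}$ is determined before step $t$.

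Apply (3) with $R=P$, $r=r_i$ and $v=V^\pi_{i,Q}$. By (4), $b(x)\le2c(x)/\theta$. Multiply (3) at $s_t$ by $\gamma^t\mathbf 1\{t<\rho\}$, take expectations and sum over $t$. The terms in $\varphi$ telescope, and $0\le\varphi(v)\le v$. So

$$\mathbb E\sum_{t<\rho}\gamma^tr(x_t)\le v(s_0)+\theta H^2+\frac2\theta\,\mathbb E\sum_{t<\min\{\rho,\ell\}}c(x_t).$$

The last sum is at most $3$ and at most $\sum_{t<\ell}c(x_t)$, so it is at most $3Y$. The expected discounted reward from time $\rho$ onward is at most $H\,\mathbb E\gamma^\rho=H\,\mathbb P(\ell>\rho)\le H\,\mathbb EY$. Hence

$$V_i^\pi(s_0)-v(s_0)\le\frac\zeta2+\frac7\theta\,\mathbb EY.$$

The reward $1-r$ gives the same bound for the opposite difference. Therefore $\mathbb EY\ge\zeta\theta/14=\zeta^2/(28H^2)$. $\square$

***Proof of Theorem 3:*** Draw an infinite sequence of independent samples for each pair in advance, and reveal one at each visit. By (2) and a union bound over pairs and counts, $P\in\mathcal M$ at all times with probability at least $1-\delta/4$. Call this event $\Omega$.

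Suppose that $\Omega$ holds and the algorithm stops. Then every kernel in $\mathcal M$, including $\widehat P$, gives all values at $s_0$ to within $\epsilon/8$. So (5) holds, and the proof of Theorem 1 applies at $s_0$. The output is therefore correct.

It remains to bound the stopping time. Let $n_j(x)$ be the count before episode $j$. Put $c_j(x)=\min\{2,\ 4\beta(n_j(x))/n_j(x)\}$, with $c_j(x)=2$ at unvisited pairs. Let $Y_j$ be the variable $Y$ for episode $j$ and the function $c_j$, with $Y_j=0$ after stopping. Write $\mathbb E_j$ for expectation given the past.

If episode $j$ is played and $P\in\mathcal M$, one of $Q,Q'$ misjudges the true value by more than $\epsilon/16$. Lemma 4 then gives $\mathbb E_jY_j\ge\epsilon^2/(7168H^2)$.

Fix $K$ and put $J=K\lceil H\log(4K/\delta)\rceil$. With probability at least $1-\delta/4$, the first $K$ episodes have at most $J$ transitions in total. Also $Y_j\in[0,1]$, so $\mathbb E_je^{-Y_j}\le e^{-\mathbb E_jY_j/2}$. By Markov's inequality, with probability at least $1-\delta/4$,

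$$\sum_{j\le K}\mathbb E_jY_j\le2\sum_{j\le K}Y_j+2\log\frac4\delta.$$

Assume both of these events and $\Omega$. At most $|S||A|\log_2(J+1)$ of the first $K$ episodes have $n_{j+1}(x)\ge2n_j(x)+1$ for some $x$. In each of the others, every visited pair has $n_j(x)\ge1$ and

$$\frac{n_{j+1}(x)-n_j(x)}{n_j(x)}\le2\log\frac{n_{j+1}(x)}{n_j(x)}.$$

These other episodes contribute at most $8|S||A|\beta(J)\log J$ to $\sum_jY_j$. Thus, if $K$ episodes are played,

$$\frac{K\epsilon^2}{7168H^2}\le2|S||A|\big(\log_2(J+1)+8\beta(J)\log J\big)+2\log\frac4\delta.$$

The right side is at most $|S|^2|A|$ times a polynomial in $\log(K|S||A|H/\delta)$. So the inequality fails for some $K=\tilde O(|S|^2|A|H^2/\epsilon^2)$. The algorithm then stops within $J=\tilde O(|S|^2|A|H^3/\epsilon^2)$ transitions. $\square$

### 8.3 Detailed Proofs for the Lower Bound

Under the conditions of Theorem 4 we have $H\ge8$ and $L\le H$. Hence $\gamma^2\ge3/4$ and $\gamma^L\ge1/4$, and

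$$Z\ge H/8,\qquad \eta\le2^{13}\epsilon/H\le1/2,\qquad\kappa\le1/32,\qquad\epsilon<Z/4. \tag{6}$$

The number of arms is $(2^L-1)|A|\ge|S||A|/9$.

For $z\in\{\pm1\}^{2k}$ and $a_1\in A_1$, let $\mu_{z,a_1}$ be the policy that pays at every $(u,z_u)$, does not pay at any $(u,-z_u)$, and plays $a_1$ at all other states. These policies form a class $\Pi_k$ of size $4^k|A_1|$. All arguments below apply to any class $\Pi\supseteq\Pi_k$.

***Proof of Lemma 5:*** Fix a leader policy with tilt $y$. Put $\bar p_u=p(u,1)+p(u,-1)$, so that $p(u,\omega)=(\bar p_u+\omega y_u)/2$. The follower's value at $(u,\omega)$ is $Hp(u,\omega)/4$. Its best value at an edge state with $e=uu'$ is therefore

$$U(e,\tau)=\frac{\gamma H}{8}\max_\omega\big[p(u,\omega)+p(u',\tau\omega)\big]=\frac{\gamma H}{16}\big(\bar p_u+\bar p_{u'}+|y_u+\tau y_{u'}|\big).$$

Put $B=\gamma(1-\gamma)D_0U$, and note that $B\le1/4$. The definitions of $D_\sigma$ and $\eta$ give

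$$\gamma(1-\gamma)D_\sigma U=B+\kappa\,\mathcal E_\sigma(y).$$

Every hub has a self-loop of probability $\gamma$ and is reached after $L$ steps. Solving the Bellman equation at the hub contributes a factor $1/(1-\gamma^2)$, and the tree contributes $\gamma^L$. Their product is $Z$.

Let $\mathcal E^*$ be the maximum of $\mathcal E_{\sigma^{x'}}(y)$ over all arms $x'$. For a follower policy, let $q$ be the probability of avoiding the outside hub. Then

$$V_1(s_0)=Zq,\qquad V_2(s_0)\le Z\Big(B+\frac{3\kappa}4(1-q)+\kappa q\,\mathcal E^*\Big). \tag{7}$$

The follower can always obtain $Z(B+3\kappa/4)$ through the outside hub. Recall that $Z\kappa/4=8\epsilon$.

*Policies with $\mathcal E^*\le1/2$ are poor.* By (7), every $\epsilon$-reply has $8\epsilon q\le\epsilon$, so $q\le1/8$. Also $V_2(s_0)\le Z(1/4+\kappa)\le3Z/8$. Hence, under every $\epsilon$-reply,

$$V_1(s_0)\le Z/8\qquad\text{and}\qquad V_0(s_0)\le Z/4. \tag{8}$$

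*A good policy exists.* Let the planted arm be $x=(s,a_1,a_2)$, with sign vector $z$. The policy $\mu=\mu_{z,a_1}$ has tilt $z$, so $\mathcal E^*=\mathcal E_{\sigma^x}(z)=1$. The follower obtains $Z(B+\kappa)$ by going to $s$ and playing $a_2$. By (7), every $\epsilon$-reply has $q\ge7/8$, and every exact reply has $q=1$. Thus $\phi^-_\epsilon(\mu)\ge7Z/8$ and $\phi_0^+(\mu)=Z$.

Against a fixed follower policy, the leader's value at any state does not depend on the leader's policy. So $\mu$, together with a reply that is optimal at all states, is a Markov perfect equilibrium. This gives $V^*\ge Z/2$.

Since $\epsilon<Z/4$, these benchmarks and (8) force $\mathcal E^*>1/2$ in every $\epsilon$-solution. All arms other than $x$ are frustrated, so the maximum is attained at $x$. $\square$

***Proof of Lemma 6:*** Given $y$, draw a threshold uniformly from $[0,1]$. Set $z_u=\operatorname{sign}(y_u)$ if $|y_u|$ exceeds the threshold. Otherwise let $z_u$ be an independent uniform sign. For every edge,

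$$\mathbb E[z_uz_{u'}]=\operatorname{sign}(y_uy_{u'})\min\{|y_u|,|y_{u'}|\}=\psi_{uu'}(y).$$

So $\mathcal E_\sigma$ attains its maximum at a sign vector. For a fixed sign vector $z$, Hoeffding's inequality gives $\mathbb P(\mathcal E_\sigma(z)>1/4)\le e^{-d/32}=e^{-2k}$. There are $4^k$ sign vectors, and $4^ke^{-2k}\le e^{-k/2}$. $\square$

***Proof of Lemma 7:*** Call a set $F$ of edges *even* if every vertex has even degree in $F$. For uniform $z$, the expectation of $\prod_{uu'\in F}z_uz_{u'}$ is $1$ if $F$ is even and $0$ otherwise.

*Choice of the graph.* Let $\lambda=k/(4d)$ and

$$\Phi=\sum_{F\text{ even}}\lambda^{|F|}=\mathbb E_z\prod_{uu'}(1+\lambda z_uz_{u'}).$$

Draw the $d$ edges independently, each with a uniform endpoint on either side. Let $\bar z$ and $\bar z'$ be the averages of $z$ on the two sides. They are independent, and each satisfies $\mathbb Ee^{t\bar z}\le e^{t^2/(2k)}$. Let $W$ be an independent standard Gaussian. Then

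$$\mathbb E\Phi=\mathbb E(1+\lambda\bar z\bar z')^d\le\mathbb Ee^{k\bar z\bar z'/4}\le\mathbb Ee^{k\bar z^2/32}=\mathbb Ee^{W\sqrt k\,\bar z/4}\le\mathbb Ee^{W^2/32}=\sqrt{16/15}<1.04.$$

Fix a graph with $\Phi<1.04$.

*Second moment.* For each sample, first reveal only whether it stays at the hub and, if not, which edge it selects. The law of this information does not depend on $\sigma$. Each edge is selected with probability $1/(Hd)$. Let $n_e$ be the number of samples that select $e$.

Condition on this information. The $n_e$ signs seen on edge $e$ have a product law $f_e^+$ or $f_e^-$, with mean $+\eta$ or $-\eta$ according to $\sigma_e$. Let

$$X_e=\frac{f_e^+-f_e^-}{f_e^++f_e^-},$$

evaluated at the observed signs. The likelihood ratio of the planted model to the uniform model is

$$\Lambda=\mathbb E_z\prod_{e=uu'}(1+z_uz_{u'}X_e)=\sum_{F\text{ even}}\prod_{e\in F}X_e.$$

Under the uniform model, the $X_e$ are conditionally independent and centered. Their conditional second moments satisfy

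$$\mathbb EX_e^2=\sum\frac{(f_e^+-f_e^-)^2}{2(f_e^++f_e^-)}\le h^2(f_e^+,f_e^-)=2\big(1-(1-\eta^2)^{n_e/2}\big)\le2n_e\eta^2.$$

Products over distinct sets $F$ are orthogonal. The multinomial counts satisfy

$$\mathbb E\prod_{e\in F}n_e=\frac{n(n-1)\cdots(n-|F|+1)}{(Hd)^{|F|}}\le\Big(\frac n{Hd}\Big)^{|F|}.$$

The bound on $n$ gives $2n\eta^2/(Hd)\le\lambda$. Therefore

$$\mathbb E\Lambda^2\le\sum_{F\text{ even}}\Big(\frac{2n\eta^2}{Hd}\Big)^{|F|}\le\Phi<1.04.$$

The total variation distance is at most $\frac12\sqrt{\mathbb E\Lambda^2-1}\le1/10$. $\square$

***Proof of Theorem 4:*** Consider an algorithm that uses at most $T$ samples and succeeds with probability at least $1-\delta$ in every game. Let $N_x$ be the number of its queries to arm $x$, and let $y$ be the tilt of its output. Draw an infinite sequence of samples for every pair in advance.

*Step 1: the term proportional to $k$.* Assume that $k\ge2^{15}$, and put $m=\lfloor kH/(16\eta^2)\rfloor\ge kH/(32\eta^2)$. Under the law $\mathbb P_0$, the arms receive independent patterns, each uniform among the frustrated elements of $\{\pm1\}^d$. The law $\mathbb P_x$ is the same, except that arm $x$ is planted with a uniform $z$.

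We check the output against samples $m+1,\dots,2m$ of arm $x$. Give a sample the score $\tau\psi_e(y)$ if it equals $(e,\tau)$, and the score $0$ if it stays at the hub. Let $\widehat{\mathcal E}$ be $H/(m\eta)$ times the total score.

Condition on the patterns and on a run with $N_x\le m$. The checking samples are then fresh. Each score has mean $\eta\,\mathcal E_{\sigma^x}(y)/H$ and second moment at most $1/H$. So $\widehat{\mathcal E}$ has mean $\mathcal E_{\sigma^x}(y)$ and variance at most $H/(m\eta^2)\le32/k$. By Chebyshev's inequality, its error exceeds $1/8$ with probability at most $2048/k\le1/16$.

Let $E$ be the event that $N_x\le m$ and $\widehat{\mathcal E}\le3/8$. Under $\mathbb P_0$ we always have $\mathcal E_{\sigma^x}(y)\le1/4$, so

$$\mathbb P_0(E)\ge\mathbb P_0(N_x\le m)-\tfrac1{16}.$$

Under $\mathbb P_x$, Lemma 5 gives $\mathcal E_{\sigma^x}(y)>1/2$ whenever the algorithm succeeds, so

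$$\mathbb P_x(E)\le\delta+\tfrac1{16}\le\tfrac3{16}.$$

The event $E$ is determined by the first $2m$ samples of arm $x$, the samples of the other pairs, and the algorithm's coins. The last two are independent of the first and have the same law under $\mathbb P_0$ and $\mathbb P_x$. Since $2m\le kH/(8\eta^2)$, Lemmas 6 and 7 give

$$|\mathbb P_0(E)-\mathbb P_x(E)|\le\tfrac1{10}+e^{-k/2}\le\tfrac18.$$

Hence $\mathbb P_0(N_x\le m)\le3/8$, and $\mathbb E_0N_x\ge5m/8$. Summing over the arms,

$$T\ge\frac{|S||A|}{9}\cdot\frac{5kH}{256\eta^2}. \tag{9}$$

*Step 2: the term $\log(1/\delta)$.* Let $k\ge1$ be arbitrary. Now let $\mathbb P_0$ be the law when every pattern is $0$, which is a frustrated pattern. The graph is bipartite, so both constant patterns $\mathbf 1$ and $-\mathbf 1$ are planted. Since $\mathcal E_{-\mathbf 1}=-\mathcal E_{\mathbf 1}$, one of them, say $\sigma$, satisfies $\mathbb P_0(\mathcal E_\sigma(y)\le1/2)\ge1/2$.

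Let $\mathbb P_x$ be the law when arm $x$ alone is changed to $\sigma$. By Lemma 5, $\mathbb P_x(\mathcal E_\sigma(y)\le1/2)\le\delta$. One sample from arm $x$ contributes relative entropy $-\frac1{2H}\log(1-\eta^2)\le\eta^2/H$. The chain rule and data processing give

$$\frac{\eta^2}{H}\,\mathbb E_0N_x\ge\frac12\log\frac1\delta-\log2\ge\frac16\log\frac1\delta.$$

Summing over the arms,

$$T\ge\frac{|S||A|}{9}\cdot\frac{H}{6\eta^2}\log\frac1\delta. \tag{10}$$

*Step 3: choice of $k$.* For $k<2^{15}$, inequality (10) implies (9) with a smaller absolute constant. Together with (6), this gives, for every admissible $k$,

$$T\ge c'\,\frac{|S||A|H^3}{\epsilon^2}\Big(k+\log\frac1\delta\Big)$$

with an absolute constant $c'>0$. For part (a), take $k=\lfloor|S|/264\rfloor$. For part (b), take $\Pi=\Pi_k$ with

$$k=\min\big\{\lfloor|S|/264\rfloor,\ \lfloor\log_4(M/|A_1|)\rfloor\big\}.$$

Then $|\Pi|\le M$. The condition $M\ge4|A_1|^2$ ensures that $k\ge1$ and $\log(M/|A_1|)\ge\frac12\log M$. $\square$

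***Proof of Corollary 1:*** If $|A|\le e^{|S|}$, then $\log(|S||A|)\le2|S|$. Combine Theorems 1, 2 and 4(a). $\square$

***Proof of Corollary 2:*** (i) A game with a planted arm has $V^*\ge Z/2$. A game whose arms are all frustrated is of the second kind, by (8). In Step 1, replace the condition $\widehat{\mathcal E}\le3/8$ by the event that the learner reports the second kind. Then $\mathbb P_0(N_x\le m)\le2\delta+1/8\le3/8$ as before. In Step 2, use the same report in place of the event $\mathcal E_\sigma(y)\le1/2$.

(ii) Let the pattern at a hub depend only on the follower's action. Treat all queries that share a hub and a follower action as queries to one arm. The leader then has no effect on transitions. There are at least $|S||A_2|/9$ arms, and the proof is unchanged.

(iii) Give the additional players zero reward, keep $r_0=(r_1+r_2)/2$, and let their actions matter only through the index of the arm. They never gain by deviating, and (7) still holds. In the good equilibrium they play their coordinates of the planted arm. $\square$
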